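\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newenvironment{keywords}{\par\smallskip\noindent\textbf{Keywords: }}{\par\smallskip}
\renewcommand{\paragraph}[1]{\par\addvspace{6pt}\noindent{\itshape #1}\quad}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sis}{\sigma_{\mathrm{sis}}}
\newcommand{\sgen}{\sigma_{\mathrm{gen}}}

\begin{document}

\title{A Short Proof of Screening Collapse under Recursive Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
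\maketitle

\begin{abstract}
A variable screener that receives recursively generated labels eventually loses the signal that started the recursion. Zhang and Chen proved this in a Gaussian linear model with minimum-norm generators: the sure-screening probability comes geometrically close to that of a generator started at zero, and it converges to a stationary baseline. We give a self-contained proof of about one page. It treats the screening probability as a function of the initial signal and reduces its variation to a derivative of the one-dimensional normal density. No information inequality, fixed-point theorem or Wishart theory is needed. The proof keeps the original constant, covers every measurable screener, and removes the condition \(p>r+1\) from all conclusions except finiteness of the second moment. Differentiating once more shows that, for sure independence screening, the theorem remains true with its error bound squared.
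\end{abstract}

\begin{keywords}
Feature screening; Gaussian smoothing; Model collapse; Random projections; Recursive synthetic data.
\end{keywords}

\section{Introduction}

Models are increasingly trained on the output of earlier models, and repeated training of this kind can erase features of the original distribution \citep{shumailov2024}. In high-dimensional problems the damage can occur before any predictor is fitted, because the labels are first used to decide which variables to keep. \citet{zhang2026} named this failure \emph{screening collapse}.

Their central result, Theorem~4.1 of that paper, concerns a labeler in \(\R^p\) that is refitted at each generation by minimum-norm interpolation of \(r<p\) of its own noisy labels. After \(g\) generations it labels a new sample, which is passed to sure independence screening (SIS) \citep{fan2008}. The theorem bounds the effect of the initial signal on the probability of keeping all active variables. It also identifies the limit of that probability through a stationary law of the labeler. Their minimax theorem and their late-generation bounds on prediction risk rest on the same comparison.

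We prove the theorem by varying the initial signal while holding all designs and generator noises fixed. The vector of screening labels then moves along a straight line, and only the component of the screening noise along that line matters. The conditional success probability of any screener is therefore a function of one real variable, namely a \([0,1]\)-valued function convolved with the standard normal density. The first two derivatives of such a function are at most \(1/2\) in absolute value.

The first derivative gives the bound of Zhang and Chen, for any two initial signals. Averaging one of them over the stationary law, which is an explicit series, gives the limit with no further estimate. The second derivative gives more. SIS ignores the overall sign of the labels, so its success probability is an even function of the initial signal and the first-order term cancels.

The contributions of this paper are the following:
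\begin{itemize}
\item We prove the large-generation theorem in full, for arbitrary screeners, from one-variable calculus and a geometrically convergent series.
\item We obtain existence, uniqueness and convergence for all \(r<p\). Uniqueness holds among all probability laws, and convergence comes with a rate.
\item We square the error bound for SIS. The minimax error term is squared as well when the coefficient class is closed under a change of sign.
\end{itemize}

\subsection{Related Work}

\paragraph{Recursive labels and screening collapse.}
Recursive linear regression was analyzed by \citet{dohmatob2024}, and signal forgetting under overparameterized self-training by \citet{wu2026}. The screening problem, the zero-start comparison and the averaging over supports used below are due to \citet{zhang2026}. We know of no earlier proof of their theorem besides their own. That proof is deferred to a supplement which we have not seen, so we cannot compare the two line by line. Their main text refers to a coupling and a data-processing step, and their constant is the one produced by the Gaussian relative-entropy formula, convexity and Pinsker's inequality. We keep a coupling and replace that information-theoretic route by a single derivative bound.

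\paragraph{Contraction and Gaussian smoothing.}
Letting two copies of a chain contract under common noise, and then absorbing their difference in one last noise variable, is the idea of one-shot coupling \citep{roberts2002,madras2010}. Our Gaussian-shift inequalities are also of a known type. \citet{polyanskiy2016} bound total variation after smoothing by a transport distance, and \citet{chen2022} show how matching moments raises the order of such comparisons. What we add is the use of the second-order bound through the sign symmetry of the recursive experiment, with a constant small enough to give the square of the original bound.

\paragraph{Random projections and stationary laws.}
Mean-square contraction governed by an expected projection is familiar from randomized Kaczmarz methods \citep{strohmer2009,gower2015}. Constructing a stationary law by composing random maps in reverse order is classical \citep{letac1986,diaconis1999}. Our formula for the columns of a pseudoinverse is the one behind the negative second moment identity of \citet[Lemma~A.4]{tao2010}. We prove the few instances that we need, and no result from these papers is assumed.

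\subsection{Paper Organization}
Section~\ref{sec:why} states the Gaussian-shift principle. Section~\ref{sec:setup} describes the generator and the screening experiment. Section~\ref{sec:theory} states the large-generation theorem, its squared form and the minimax consequence, and Section~\ref{sec:discussion} concludes. All proofs are in the Supplementary Material appended to this paper. Section~\ref{supp:main} there is the entire proof of the main theorem, and Section~\ref{supp:more} treats the additional results.

\section{Why is the initial signal forgotten?}
\label{sec:why}

Each refit projects the labeler onto a random proper subspace, so the contribution of the initial signal shrinks. This alone does not control the selected set, which is a discontinuous function of the labels. The screening noise supplies the missing regularity, whatever the selection rule. Throughout, \(\|\cdot\|\) is the Euclidean norm.

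\begin{proposition}[Generic Gaussian-shift principle]
\label{prop:shift}
Let \(\xi\sim N(0,\sigma^2I_N)\) with \(\sigma>0\), let \(F:\R^N\to[0,1]\) be measurable, and put \(\bar F(h)=\E F(h+\xi)\). For every \(h\in\R^N\),
\begin{equation}
\label{eq:shift}
|\bar F(h)-\bar F(0)|\le\frac{\|h\|}{2\sigma},
\qquad
\left|\frac{\bar F(h)+\bar F(-h)}2-\bar F(0)\right|
\le\left(\frac{\|h\|}{2\sigma}\right)^2 .
\end{equation}
\end{proposition}

In our application, \(h\) is what remains of the initial signal in the screening labels. The main theorem uses only the first inequality. The second yields the squared bounds.

\section{Theoretical Setup}
\label{sec:setup}

We use the model of \citet{zhang2026}, with the initial signal treated as a variable.

\subsection{Gaussian Designs and Recursive Generator}
Fix integers \(1\le r<p\) and a \(p\times p\) covariance matrix \(\Sigma\) with eigenvalues in \([\lambda_*,\Lambda]\), where \(\lambda_*>0\). For \(g\ge0\), let \(X_g\in\R^{r\times p}\) have iid \(N(0,\Sigma)\) rows and let \(\eta_g\sim N(0,\sgen^2I_r)\), with \(\sgen\ge0\). All these matrices and vectors are independent, and we call them collectively the generator. Almost surely \(X_g\) has rank \(r\), and we set
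\[
X_g^\dagger=X_g^\top(X_gX_g^\top)^{-1},\qquad
P_g=X_g^\dagger X_g,\qquad
\zeta_g=X_g^\dagger\eta_g .
\]
Thus \(P_g\) projects orthogonally onto the row space of \(X_g\). The labeler started at \(w\in\R^p\) is
\begin{equation}
\label{eq:recursion}
\theta_0^w=w,\qquad
\theta_{g+1}^w=X_g^\dagger(X_g\theta_g^w+\eta_g)=P_g\theta_g^w+\zeta_g .
\end{equation}
A law \(\mu\) is \emph{stationary} if \(P_0W+\zeta_0\sim\mu\) whenever \(W\sim\mu\) is independent of \((P_0,\zeta_0)\). Write \(\rho_\Sigma=\lambda_{\max}(\E P_0)\).

\subsection{Screening at Generation \texorpdfstring{\(g\)}{g}}
The screener observes \((Z,Y)\) with \(Y=Z\theta_g^w+\xi\). Here \(Z\in\R^{N\times p}\) has iid \(N(0,\Sigma)\) rows, \(\xi\sim N(0,\sis^2I_N)\) with \(\sis>0\), and \(Z\), \(\xi\) and the generator are independent. A \emph{test} is a measurable function \(f(Z,Y)\) with values in \([0,1]\). It is \emph{even} if \(f(Z,-Y)=f(Z,Y)\). For a given test, define
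\[
\pi_g(w)=\E f(Z,Z\theta_g^w+\xi),
\qquad\text{and set}\qquad
L_g=\frac{\sqrt{N\Lambda}}{2\sis}\,\rho_\Sigma^{g/2}.
\]

Let the clean signal \(w_0\) have support \(S_0\) of size \(s\ge1\), and let \(s\le D\le p\). SIS keeps the \(D\) coordinates of \(Z^\top Y\) that are largest in absolute value. Ties have probability zero, since sums and differences of two distinct coordinates are nondegenerate Gaussians given \((Z,\theta_g^w)\), and we break them by index. The \emph{SIS test} is the indicator that the selected set contains \(S_0\). It is even, and \(S_0\) stays fixed when \(w\) varies. If \(\widehat S_g(D)\) and \(\widetilde S_g(D)\) denote the SIS sets for \(w=w_0\) and \(w=0\), then for this test
\[
\pi_g(w_0)=\Pp\{S_0\subset\widehat S_g(D)\},
\qquad
\pi_g(0)=\Pp\{S_0\subset\widetilde S_g(D)\}=:\Pi_{\Sigma,D,g}^{\mathrm{gen}}(S_0).
\]

\section{Theory of Late Screening Collapse}
\label{sec:theory}

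We first state the main theorem, and then turn to what sign symmetry adds and to the case of an unknown support.

\subsection{Large-Generation Limit}

\begin{theorem}[Large-generation baseline for every test]
\label{thm:main}
We have \(\rho_\Sigma<1\), and the following hold for every test.
\begin{enumerate}
\item[(i)] For all \(g\ge0\) and \(v,w\in\R^p\),
\[
|\pi_g(w)-\pi_g(v)|\le L_g\|w-v\| .
\]
\item[(ii)] The recursion \eqref{eq:recursion} has exactly one stationary law \(\mu_\infty\). Its first moment is finite, and its second moment is finite if \(p>r+1\).
\item[(iii)] Let \(V\sim\mu_\infty\) be independent of \((Z,\xi)\), and put \(\pi_\infty=\E f(Z,ZV+\xi)\). For fixed \(N,r,p\) and \(w\),
\[
|\pi_g(w)-\pi_\infty|\le L_g\,\E\|w-V\|\longrightarrow0
\qquad\text{as }g\to\infty .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~4.1 of \citet{zhang2026}. For the SIS test, part (i) with \(w=w_0\) and \(v=0\) is their inequality
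\begin{equation}
\label{eq:original}
\left|\Pp\{S_0\subset\widehat S_g(D)\}-\Pi_{\Sigma,D,g}^{\mathrm{gen}}(S_0)\right|
\le\frac{\sqrt{N\Lambda}}{2\sis}\,\rho_\Sigma^{g/2}\|w_0\| ,
\end{equation}
and \(\pi_\infty\) is their limit \(\Pi_{\Sigma,D,\infty}^{\mathrm{gen}}(S_0)\). Any other screener, randomized or not, is covered by taking \(f(Z,Y)\) to be its conditional probability of keeping \(S_0\).

\subsection{Sign Symmetry and Minimax Consequence}

\begin{corollary}[Squared information-loss bound]
\label{cor:square}
For every test, every \(g\ge0\) and every \(w\in\R^p\),
\begin{equation}
\label{eq:second}
\left|\frac{\pi_g(w)+\pi_g(-w)}2-\pi_g(0)\right|\le L_g^2\|w\|^2 .
\end{equation}
If the test is even, then
\[
|\pi_g(w)-\pi_g(0)|\le L_g^2\|w\|^2,
\qquad
|\pi_g(w)-\pi_\infty|\le L_g^2\bigl(\|w\|^2+\E\|V\|^2\bigr).
\]
In particular, \eqref{eq:original} holds with its right side squared.
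\end{corollary}

Corollary~\ref{cor:square} improves \eqref{eq:original} whenever that bound is below one. The guaranteed rate at which SIS forgets the signal becomes \(\rho_\Sigma^{g}\) in place of \(\rho_\Sigma^{g/2}\).

\begin{remark}[Limits of improvement]
\label{rem:sharp}
The rate \(\rho_\Sigma^g\) is attained by an even test when \(\Sigma=I_p\) and \(\sgen=0\). We do not claim that SIS itself attains it. Also, if \(p=r+1\) and \(\sgen>0\), then \(\mu_\infty\) has infinite second moment, so the condition in part (ii) cannot be dropped.
\end{remark}

Now let \(\mathcal W\) be a class of vectors of norm at most \(R\) whose supports are exactly the \(s\)-subsets of \(\{1,\ldots,p\}\). A selector \(\mathcal A\) is a measurable map from \((Z,Y)\) and an independent uniform variable to a set of at most \(D\) indices. Write \(\Pp_w\) for probability when \(Y=Z\theta_g^w+\xi\), and put
\[
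\mathfrak R_g=\inf_{\mathcal A}\sup_{w\in\mathcal W}
\Pp_w\{\operatorname{supp}(w)\nsubseteq\mathcal A\},
\qquad
q_{p,D,s}=\binom Ds\Big/\binom ps .
\]

\begin{theorem}[Late-generation minimax risk]
\label{thm:minimax}
For every \(g\ge0\),
\[
1-q_{p,D,s}-L_gR\le\mathfrak R_g\le1-q_{p,D,s},
\]
so \(\mathfrak R_g\to1-q_{p,D,s}\) as \(g\to\infty\). If \(\mathcal W=-\mathcal W\), then \(L_gR\) may be replaced by \((L_gR)^2\).
\end{theorem}

The first assertion is Theorem~4.2 of \citet{zhang2026}. The second shows that, when the sign of the signal is unknown, the squared rate also constrains selectors that are not even.

\section{Discussion and Conclusion}
\label{sec:discussion}

Late screening collapse follows from three facts: random projections contract, Gaussian noise smooths every test, and the noise of a single refit is integrable. Each is already present in the statement being proved. The contraction factor is the definition of \(\rho_\Sigma\), the case \(g=0\) is a smoothing bound, and a finite second moment for \(\mu_\infty\) forces one for \(\zeta_0\). The proof adds only conditioning and the summation of a series.

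Since tests may take any value in \([0,1]\), the same bounds apply after rescaling to every bounded loss of the selected set, including the omitted-support loss of \citet{zhang2026}. Their fixed-generation margin bounds and their accumulation theorem are separate results, which we have not revisited.

\begin{thebibliography}{99}
\small

\bibitem[Chen and Niles-Weed(2022)]{chen2022}
H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. \emph{Potential Analysis}, 56:571--595, 2022. arXiv:2005.00738.

\bibitem[Diaconis and Freedman(1999)]{diaconis1999}
P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Review}, 41:45--76, 1999.

\bibitem[Dohmatob et~al.(2024)]{dohmatob2024}
E. Dohmatob, Y. Feng, and J. Kempe. Model collapse demystified: The case of regression. In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2402.07712.

\bibitem[Fan and Lv(2008)]{fan2008}
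J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society, Series B}, 70:849--911, 2008.

\bibitem[Gower and Richt\'arik(2015)]{gower2015}
R. M. Gower and P. Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM Journal on Matrix Analysis and Applications}, 36:1660--1690, 2015.

\bibitem[Letac(1986)]{letac1986}
G. Letac. A contraction principle for certain Markov chains and its applications. \emph{Contemporary Mathematics}, 50:263--273, 1986.

\bibitem[Madras and Sezer(2010)]{madras2010}
N. Madras and D. Sezer. Quantitative bounds for Markov chain convergence: Wasserstein and total variation distances. \emph{Bernoulli}, 16:882--908, 2010.

\bibitem[Polyanskiy and Wu(2016)]{polyanskiy2016}
Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. \emph{IEEE Transactions on Information Theory}, 62:35--55, 2016. arXiv:1405.3629.

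\bibitem[Roberts and Rosenthal(2002)]{roberts2002}
G. O. Roberts and J. S. Rosenthal. One-shot coupling for certain stochastic recursive sequences. \emph{Stochastic Processes and their Applications}, 99:195--208, 2002.

\bibitem[Shumailov et~al.(2024)]{shumailov2024}
I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. \emph{Nature}, 631:755--759, 2024.

\bibitem[Strohmer and Vershynin(2009)]{strohmer2009}
T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15:262--278, 2009.

\bibitem[Tao and Vu(2010)]{tao2010}
T. Tao and V. Vu. Random matrices: Universality of ESDs and the circular law. With an appendix by M. Krishnapur. \emph{Annals of Probability}, 38:2023--2065, 2010.

\bibitem[Wu et~al.(2026)]{wu2026}
M. Wu, A. Y. Yang, and Q. Sun. Why self-training helps and hurts: Denoising vs.\ signal forgetting. arXiv:2602.14029, 2026.

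\bibitem[Zhang and Chen(2026)]{zhang2026}
J. Zhang and X. Chen. Screening collapse under recursive synthetic data. arXiv:2610.15617, 2026.

\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Material}

\section{Proof of the Large-Generation Theorem}
\label{supp:main}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Rotate and rescale so that \(\sigma=1\) and \(h=ae_1\) with \(a\ge0\). Let \(\phi\) be the standard normal density. Integrating out the other coordinates gives
\[
H(t):=\bar F(te_1)=\int\psi(x)\phi(x-t)\,dx
\qquad\text{with }0\le\psi\le1 .
\]
For \(k=1,2\), the positive and negative parts of \(\phi^{(k)}\) have the same integral. Differentiating under the integral sign shows that this common value bounds \(|H^{(k)}|\). Hence
\[
|H'|\le-\int_0^\infty\phi'=\frac1{\sqrt{2\pi}}<\frac12,
\qquad
|H''|\le-\int_{-1}^1\phi''=\sqrt{\frac2{\pi e}}<\frac12 .
\]
So \(|H(a)-H(0)|\le a/2\) and \(|H(\pm a)-H(0)\mp aH'(0)|\le a^2/4\), which give \eqref{eq:shift}.
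\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since \(r<p\), a fixed unit vector \(u\) and the \(r\) rows of \(X_0\) are almost surely linearly independent. Thus \(u^\top(\E P_0)u=\E\|P_0u\|^2<1\), and \(\rho_\Sigma<1\). If \(Q\) is the product of \(P_0,\ldots,P_{g-1}\) in any fixed order, averaging over one factor at a time gives
\begin{equation}
\label{eq:contract}
\E\|Qv\|^2\le\rho_\Sigma^g\|v\|^2\qquad(v\in\R^p).
\end{equation}

\paragraph{Part (i).}
Put \(h=Z(\theta_g^w-\theta_g^v)=ZP_{g-1}\cdots P_0(w-v)\). By \(\E Z^\top Z=N\Sigma\) and \eqref{eq:contract},
\begin{equation}
\label{eq:h}
\E\|h\|^2\le N\Lambda\rho_\Sigma^g\|w-v\|^2=\bigl(2\sis L_g\|w-v\|\bigr)^2 .
\end{equation}
Condition on \(Z\) and the generator, and apply the first inequality of \eqref{eq:shift} to \(F(y)=f(Z,Z\theta_g^v+y)\). Taking expectations gives \(|\pi_g(w)-\pi_g(v)|\le\E\|h\|/(2\sis)\le L_g\|w-v\|\).

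\paragraph{Part (ii).}
Let \(m=p-r+1\). Take \(q=2\) if \(p>r+1\) and \(q=1\) otherwise, so that \(q<m\). Let \(u_i\) be the component of the \(i\)-th row of \(X_0\) orthogonal to the other rows. It lies in the row space and satisfies \(X_0u_i=\|u_i\|^2e_i\). Therefore \(X_0^\dagger e_i=u_i/\|u_i\|^2\), and
\begin{equation}
\label{eq:noise}
\zeta_0=\sum_{i=1}^r\eta_{0,i}\,\frac{u_i}{\|u_i\|^2}.
\end{equation}
Given the other rows, \(u_i\) is a centered Gaussian vector in their \(m\)-dimensional orthogonal complement, where its covariance has eigenvalues in \([\lambda_*,\Lambda]\). So \(\E\|u_i\|^{-q}\le\E[(\lambda_*\chi_m^2)^{-q/2}]\), which is finite because \(q<m\). As \(\eta_0\) is independent of \(X_0\), we get \(\zeta_0\in L^q\). Now define
\begin{equation}
\label{eq:series}
V=\zeta_0+P_0\zeta_1+P_0P_1\zeta_2+\cdots .
\end{equation}
By \eqref{eq:contract} and Jensen's inequality, applied given \(\zeta_k\), the term containing \(\zeta_k\) has \(L^q\) norm at most \(\rho_\Sigma^{k/2}\|\zeta_0\|_{L^q}\). The series thus converges almost surely and in \(L^q\). Its law \(\mu_\infty\) is stationary, because \(V=\zeta_0+P_0V'\), where \(V'=\zeta_1+P_1\zeta_2+\cdots\) is a copy of \(V\) independent of \((P_0,\zeta_0)\).

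For uniqueness, let \(W\) have any stationary law and be independent of the generator. Apply to \(W\) the iid maps \(x\mapsto P_kx+\zeta_k\) in the order \(k=g-1,\ldots,0\). The result has the law of \(W\), and it equals \(P_0\cdots P_{g-1}W\) plus the first \(g\) terms of \eqref{eq:series}. The matrix \(P_0\cdots P_{g-1}\) tends to zero in probability by \eqref{eq:contract}. So the result tends to \(V\) in probability, and \(W\sim\mu_\infty\).

\paragraph{Part (iii).}
By stationarity, \(\pi_\infty=\int\pi_g(v)\,\mu_\infty(dv)\) for every \(g\). Integrate (i) over \(v\sim\mu_\infty\). The resulting bound tends to zero because \(\rho_\Sigma<1\) and \(\E\|V\|<\infty\).
\end{proof}

\section{Proofs of the Additional Results}
\label{supp:more}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
Take \(v=0\) in the proof of part (i), so that \(Z\theta_g^{\pm w}=Z\theta_g^0\pm h\). The second inequality of \eqref{eq:shift} and the bound \eqref{eq:h} give \eqref{eq:second}. Changing the signs of \(w\), \(\xi\) and all \(\eta_k\) changes the sign of \(Y\) and preserves the joint law of the designs and noises. Hence \(\pi_g(-w)=\pi_g(w)\) for an even test, and \eqref{eq:second} becomes \(|\pi_g(w)-\pi_g(0)|\le L_g^2\|w\|^2\). Integrating this over \(\mu_\infty\) gives \(|\pi_\infty-\pi_g(0)|\le L_g^2\E\|V\|^2\), and the triangle inequality finishes the proof.
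\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
A uniformly random \(D\)-set gives the upper bound. For the lower bound, fix a selector and consider the tests \(f_S(Z,Y)=\Pp\{S\subset\mathcal A\mid Z,Y\}\) with \(|S|=s\), where the probability is over the auxiliary uniform variable. These \(\binom ps\) tests sum to at most \(\binom Ds\), so one of them has \(\pi_g(0)\le q_{p,D,s}\). Choose \(w\in\mathcal W\) with the corresponding support. By Theorem~\ref{thm:main}(i), the success probability at \(w\) is \(\pi_g(w)\le q_{p,D,s}+L_gR\). If \(-w\in\mathcal W\) too, then \eqref{eq:second} shows that the success probability at one of \(w,-w\) is at most \(q_{p,D,s}+(L_gR)^2\).
\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem:sharp}]
Let \(\Sigma=I_p\), \(\sgen=0\) and \(w\ne0\). Rotation invariance gives \(\E P_0=(r/p)I_p\), so \(\E\|\theta_g^w\|^2=\rho_\Sigma^g\|w\|^2\). Moreover \(\|\theta_g^w\|\le\|w\|\). For the even test \(f=(1+\cos Y_1)/2\), concavity of \(1-e^{-x/2}\) on \([0,\|w\|^2]\) yields
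\[
\pi_g(0)-\pi_g(w)
=\tfrac12e^{-\sis^2/2}\,\E\bigl[1-e^{-\|\theta_g^w\|^2/2}\bigr]
\ge\tfrac12e^{-\sis^2/2}\bigl(1-e^{-\|w\|^2/2}\bigr)\rho_\Sigma^g .
\]

Next let \(p=r+1\) and \(\sgen>0\), with \(\Sigma\) arbitrary. Then \(m=2\), and \eqref{eq:noise} gives
\[
\E\|\zeta_0\|^2=\sgen^2\sum_{i=1}^r\E\|u_i\|^{-2}
\ge\sgen^2\,r\,\E[(\Lambda\chi_2^2)^{-1}]=\infty .
\]
The vectors \(P_0V'+\zeta_0\) and \(P_0V'-\zeta_0\) both have law \(\mu_\infty\) and differ by \(2\zeta_0\). Hence \(\mu_\infty\) cannot have a finite second moment.
\end{proof}

\end{document}
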